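\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A doubling criterion for Brownian approximation\\ and critical limits for functionals of i.i.d.\ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BT} proved a central limit theorem for a family of polynomial forms whose memory separates short from long. We show that neither the polynomial structure nor the power-law kernel is needed. Let $S_N$, with variance $\sigma_N^2$, be the partial sums of a centered stationary functional of i.i.d.\ noise with a finite moment of order $p>2$. Suppose that the noise outside $[1,N]$ moves $S_N$ by $O(\sqrt N)$ in $L^p$. Then there is a single Brownian motion $B$ for which $\max_{n\le N}|S_n-\sigma_NN^{-1/2}B(n)|$ is $O(\sqrt N)$ in $L^p$, and this order is optimal over the class. Within this class, therefore, the functional central limit theorem holds whenever $\sigma_N^2/N\to\infty$, and the law of the iterated logarithm holds whenever $\sigma_N^2\ge cN\ln N$. The proof rests on a criterion valid for every centered process in $L^p$, $p>2$: its path is within $O(\sqrt N)$ of a Gaussian random walk if and only if it is within $O(\sqrt N)$ of two independent copies of its first half placed end to end.
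\end{abstract}

\section{Introduction}
\citet{BT} studied the partial sums $S_N=X(1)+\cdots+X(N)$ of the stationary process
\begin{equation}\label{eq:chaos}
X(n)=\sum_{i_1,\ldots,i_k<n}a(n-i_1,\ldots,n-i_k)\,\epsilon_{i_1}\cdots\epsilon_{i_k},
\end{equation}
where $k\ge2$, the $\epsilon_i$ are i.i.d.\ standardized variables with a finite third moment, and the kernel $a$ vanishes on the diagonals and is asymptotically homogeneous of degree $-(k+1)/2$. A smaller degree gives short memory, and a larger one gives non-Gaussian limits. At the critical degree, under a power bound and a non-degeneracy condition on the kernel, the variance $\sigma_N^2=\E S_N^2$ has order $N\ln N$. This is too large for the theory of short memory, and yet the limit is Brownian motion.

The same pattern occurs for linear processes with coefficients $1/n$, for critical functions of Gaussian sequences \citep{BM}, and for the range of a random walk in three dimensions \citep{JP}. Each of these results has its own proof. One would like to know whether the Brownian limit is a general law of the boundary between short and long memory, and how large a non-Gaussian part it can hide.

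We answer both questions for arbitrary centered stationary functionals of i.i.d.\ noise in $L^p$, $p>2$. The only assumption on the dependence is
\begin{equation}\label{eq:intro cond}
\big\|S_N-\E[S_N\mid\epsilon_1,\ldots,\epsilon_N]\big\|_p=O(\sqrt N).
\end{equation}
It involves no expansion and no computation of covariances. Under (\ref{eq:intro cond}) we construct one Brownian motion $B$ such that
\begin{equation}\label{eq:intro main}
\Big\|\max_{n\le N}\Big|S_n-\frac{\sigma_N}{\sqrt N}B(n)\Big|\Big\|_p\le C\sqrt N\qquad\text{for all }N.
\end{equation}
Thus, under (\ref{eq:intro cond}), everything that exceeds the diffusive scale is Brownian. If $\sigma_N^2/N\to\infty$, however slowly, the functional central limit theorem holds. If $\sigma_N^2\ge cN\ln N$, so does Strassen's law of the iterated logarithm. We also determine the superdiffusive normalizations that can occur under (\ref{eq:intro cond}), which addresses a question raised at the end of \citep{BT}. Examples show that the order $\sqrt N$ in (\ref{eq:intro main}) is attained, and that the central limit theorem can fail if $p=2$ or if $\sigma_N^2\sim cN$.

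The bound (\ref{eq:intro main}) comes from a stability property of Brownian motion. A Gaussian random walk of length $2N$ consists of two independent walks of length $N$. We prove that, for $\theta>1/p$, a centered process has this doubling property up to an $L^p$ error $O(N^\theta)$ if and only if it is within $O(N^\theta)$ of a Gaussian walk. The difficulty at $\theta=1/2$ is that all $\log_2N$ scales contribute errors of the same order. We show that these errors do not accumulate. Each is converted, a few scales later, into a change in the variance of the Gaussian walk.

Dyadic splitting has long been used to prove central limit theorems when the variance dominates the cross terms. See \citet{JP} and \citet{LG} for the range, and \citet{NR} for recursions in distribution. \citet{WW} used a one-sided $L^2$ relative of (\ref{eq:intro cond}) to obtain martingale approximations, which yield a central limit theorem under further conditions. For the critical Hermite variations of fractional Brownian motion, \citet{BN} found a rate for the marginal law and \citet{APP} proved the law of the iterated logarithm. The recent work of \citet{Mol} on general functions of Gaussian sequences stops short of the boundary. For the range in three dimensions, \citet{BK} obtained a strong approximation with error $O(\sqrt N(\ln N)^{15/32})$.

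General strong approximations for functionals of i.i.d.\ noise are due to \citet{BLW} and \citet{KW}, and sharp conditions were recently given in \citep{KMT26}. They concern summable dependence coefficients, for which $\sigma_N^2=O(N)$. Our inequality also applies in that regime, but we claim no novelty there. To our knowledge, the criterion and the bound (\ref{eq:intro main}) are new. Two ideas in the proof are borrowed. Induction on the scale was used for strong approximation by \citet{Cha}. The linearization of the central limit map by Hermite polynomials comes from renormalization theory \citep{KS,CM}.

Section \ref{Sec:criterion} contains the stability inequality (Theorem \ref{Thm:stab}) and the criterion (Theorem \ref{Thm:criterion}). The critical limit theorems are set up and stated in Sections \ref{Sec:setting} and \ref{Sec:statement}, and proved in Sections \ref{Sec:proof main}--\ref{Sec:proof sharp}.

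\section{Stability of Brownian paths under doubling}\label{Sec:criterion}
Fix $p>2$. In this section $C$ denotes a constant depending only on $p$, unless stated otherwise. Probability spaces are enlarged when needed, and couplings with a common marginal are glued together without comment.

A \emph{path} of length $n$ is a random vector $Y=(Y_1,\ldots,Y_n)$ with centered real coordinates in $L^p$. We set $Y_0=0$ and
\[
\tn{Y}=\big\|\max_{i\le n}|Y_i|\big\|_p,\qquad \W(Y,Y')=\inf\tn{Y-Y'},
\]
where the infimum is over all couplings. Thus $\W$ is a Wasserstein distance between laws, and the infimum is attained. Let $Y^{\oplus m}$ be the path of length $mn$ whose successive increments are those of $m$ independent copies of $Y$. Let $G$ denote the random walk with standard normal steps, of whatever length the context requires. Doob's inequality gives $\tn G\le C\sqrt n$ in length $n$.

Coupling the blocks one at a time gives
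\begin{equation}\label{eq:concat}
\W(Y^{\oplus m},Y'^{\oplus m})\le m\,\W(Y,Y').
\end{equation}
Put $s(Y)=\|Y_n\|_2/\sqrt n$. For every $s\ge0$, the triangle inequality gives
\begin{equation}\label{eq:adjust}
\max_{i\le n}\big|\|Y_i\|_2-s\sqrt i\,\big|\le\W(Y,sG),\qquad\text{and hence}\qquad \W(Y,s(Y)G)\le C\,\W(Y,sG).
\end{equation}

\begin{Thm}\label{Thm:stab}
Let $p>2$ and $\theta>1/p$. For $j=0,\ldots,J$, let $Y^{(j)}$ be a path of length $2^j$. Set
\[
d_0=\tn{Y^{(0)}},\qquad d_j=\W\big(Y^{(j)},(Y^{(j-1)})^{\oplus2}\big),\quad 1\le j\le J.
\]
Then, with a constant depending only on $p$ and $\theta$,
\begin{equation}\label{eq:stab}
\W\big(Y^{(J)},s(Y^{(J)})G\big)\le C_{p,\theta}\max_{0\le j\le J}2^{(J-j)\theta}d_j.
\end{equation}
\end{Thm}

\begin{Rem}
The variance of $Y^{(J)}$ does not appear on the right of (\ref{eq:stab}). If $d_j\le2^{j/2}$ for all $j$, then $s(Y^{(J)})$ may be of order $J$, while the error remains $O(2^{J/2})$.
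\end{Rem}

\begin{Rem}
The theorem fails for $0<\theta<1/p$. For sums of i.i.d.\ variables, $d_j=0$ when $j\ge1$. Then (\ref{eq:stab}) would make the largest of $N$ summands $O(N^\theta)$ in $L^p$, which requires a finite moment of order higher than $p$.
\end{Rem}

The proof uses two lemmas. The first shows that a Gaussian coordinate can absorb a small centered perturbation up to a second-order error, provided the other coordinates may move to first order. We write $|\cdot|$ for the Euclidean norm.

\begin{Lem}\label{Lem:absorb}
Let $(U,\xi,\zeta)$ be a standard Gaussian vector in $\R\times\R^d\times\R$. Let $a$ be a random variable with $|a|\le\eta\le1$ and $\E[a\mid U]=0$, and suppose that $\zeta$ is independent of $(U,\xi,a)$. Then there exist $\xi'$ and $\zeta'$ such that $(U,\xi',\zeta')$ is standard Gaussian and
\[
\|\zeta'-\zeta-a\|_p\le C\eta^2,\qquad \big\||\xi'-\xi|\big\|_p\le C\eta.
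\]
The constant does not depend on $d$.
\end{Lem}

\begin{proof}
Let $y=\zeta+a$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Given $U$, the variable $y$ has the continuous distribution function $F(t)=\E[\Phi(t-a)\mid U]$. Put $\psi=\Phi^{-1}\circ F$ and $\zeta'=\psi(y)$. Then $\zeta'$ is standard normal and independent of $U$, and $|\psi(t)-t|\le\eta$.

For $|u|\le1$ we have $e^{-|t|-1}\le\varphi(t+u)/\varphi(t)\le e^{|t|}$. The mean value theorem gives the first inequality below, and Taylor's formula with $\E[a\mid U]=0$ gives the second:
\[
|\psi(t)-t|\,e^{-|t|-1}\varphi(t)\le|F(t)-\Phi(t)|\le\tfrac12\eta^2(|t|+1)e^{|t|}\varphi(t).
\]
Since $|y|\le|\zeta|+1$, it follows that $\|\zeta'-y\|_p\le C\eta^2$.

To construct $\xi'$ we use the following fact. \emph{If $f$ is a probability density with respect to the standard Gaussian measure $\gamma$ on $\R^d$, and $\sup f\le\kappa\inf f$, then $f\gamma$ and $\gamma$ can be coupled within distance $2(\kappa-1)$ almost surely.}

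This follows from the drift of \citet{Fol}. Let $W$ be a Brownian motion in $\R^d$, and set $f_t(x)=\E f(x+\sqrt{1-t}\,W_1)$ for $t<1$. Then
\[
\nabla f_t(x)=(1-t)^{-1/2}\,\E\big[\big(f(x+\sqrt{1-t}\,W_1)-\inf f\big)W_1\big].
\]
Testing against unit vectors gives $|\nabla\ln f_t|\le(\kappa-1)(1-t)^{-1/2}$. Under the measure $f(W_1)\,d\Prob$, the vector $W_1$ has law $f\gamma$. By Girsanov's theorem, $W_t-\int_0^t\nabla\ln f_u(W_u)\,du$ is a Brownian motion under that measure. Letting $t\uparrow1$ proves the fact.

The density of $(U,\xi,y)$ with respect to the standard Gaussian measure is
\[
(u,x,t)\mapsto\E\big[e^{at-a^2/2}\mid U=u,\ \xi=x\big].
\]
So the conditional law of $\xi$ given $(U,y)$ satisfies the hypothesis of the fact with $\kappa=e^{\eta(2|y|+1)}$. The coupling just described is measurable in the parameters $(U,y)$. It yields a standard Gaussian vector $\xi'$, independent of $(U,y)$, with
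\[
|\xi'-\xi|\le2\eta(2|y|+1)e^{2|y|+1}.
\]
Since $(U,\zeta')$ is a function of $(U,y)$, the vector $(U,\xi',\zeta')$ is standard Gaussian.
\end{proof}

The second lemma is a contraction estimate. The error at the endpoint of a path is passed on to all later blocks, whereas the errors in its interior are not. We therefore weight them differently. For $0<\lambda\le1$ and a path $Y$ of length $n$, set
\[
\rho_\lambda(Y)=\inf\big\{\|Y_n-sG_n\|_p+\lambda\tn{Y-sG}\big\},
\]
where the infimum is over all $s\ge0$ and all couplings of $Y$ and $G$.

We shall use the theorem of \citet{Sak}: centered i.i.d.\ variables $V_1,\ldots,V_m$ in $L^p$ can be coupled with centered i.i.d.\ normal variables $V_i'$ of the same variance so that
\begin{equation}\label{eq:sak}
\Big\|\max_{l\le m}\Big|\sum_{i\le l}(V_i-V_i')\Big|\Big\|_p\le Cm^{1/p}\|V_1\|_p.
\end{equation}

\begin{Lem}\label{Lem:contract}
Let $\theta>1/p$. There exist $\lambda\in(0,1]$ and powers of two $m_1,m_2\ge2$, depending only on $p$ and $\theta$, such that every path $Y$ satisfies
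\begin{equation}\label{eq:contract}
\rho_\lambda(Y^{\oplus m})\le\tfrac12m^\theta\rho_\lambda(Y)
\end{equation}
for at least one $m\in\{m_1,m_2\}$.
\end{Lem}

\begin{proof}
Let $m_1\ge p$ be a power of two, to be fixed below, and set
\[
L=m_1^{1/(p-2)},\qquad\Lambda=(2m_1L)^2,\qquad\lambda=m_1^{-3/2}L^{-1}.
\]
The constants $C$ below do not depend on $m_1$.

If $\rho_\lambda(Y)=0$, then $Y$ is a multiple of a Gaussian walk by (\ref{eq:adjust}), and there is nothing to prove. Otherwise choose $s$ and a coupling that attain $\rho_\lambda(Y)$ within a factor of $2$. Write
\[
\sigma=s\sqrt n,\quad Z=G_n/\sqrt n,\quad R=Y_n-\sigma Z,\quad r=\|R\|_p,\quad e=\tn{Y-sG}.
\]
Replace $\sigma$ by $\sigma+\E RZ$, and reverse the signs of $\sigma$ and $G$ if the result is negative. This increases $r$ and $e$ by at most $Cr$. We may therefore assume that
\begin{equation}\label{eq:normal}
\E R=\E RZ=0,\qquad r+\lambda e\le C\rho_\lambda(Y).
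\end{equation}

\emph{Case 1: $\sigma>\Lambda r$.} Take $m=m_1$ independent copies of the pair $(Y,G)$, with associated variables $(Z_i,R_i)$. Their concatenation is a pair $(Y^{\oplus m},\widetilde G)$ with
\begin{equation}\label{eq:naive}
\tn{Y^{\oplus m}-s\widetilde G}\le mr+m^{1/p}e.
\end{equation}
Set
\[
U=(m-1)^{-1/2}\sum_{i<m}Z_i,\qquad\zeta=Z_m,\qquad M=\sum_{i<m}R_i.
\]
The accumulated error $M$ may have order $\sqrt m\,r$. We shall make $\zeta$ absorb most of it.

First, $\E[M\mid U]$ is small. Let $g(z)=\E[R\mid Z=z]$, and let $P_t$ be the Mehler operator, which multiplies the Hermite polynomial $H_k$ by $t^k$. Then $\E[R_i\mid U]=(P_tg)(U)$ for $i<m$, with $t=(m-1)^{-1/2}$. By (\ref{eq:normal}), $g$ has no component on $H_0$ or $H_1$. Nelson's inequality \citep{Nel} states that $P_{1/\sqrt{p-1}}$ is a contraction from $L^2$ to $L^p$. As $t\sqrt{p-1}\le1$, we get
\[
\|P_tg\|_p\le\|P_{t\sqrt{p-1}}\,g\|_2\le(p-1)t^2r,\qquad\text{so}\qquad\|\E[M\mid U]\|_p\le(p-1)r.
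\]

Next, write $M=M'+M''$ with $M'=\sum_{i<m}R_i1_{\{|R_i|\le Lr\}}$, and let $A=M'-\E[M'\mid U]$. We have $\E R^21_{\{|R|>Lr\}}\le L^{2-p}r^2=r^2/m$. Rosenthal's inequality then gives $\|M''-\E M''\|_p\le Cm^{1/p}r$. Since $M-A=\E[M\mid U]+M''-\E[M''\mid U]$, it follows that
\begin{equation}\label{eq:M-A}
\|M-A\|_p\le Cm^{1/p}r.
\end{equation}

The $mn$ steps of $\widetilde G$ form a standard Gaussian vector. Complete $U$ and $\zeta$ to an orthonormal system of coordinates $(U,\xi,\zeta)$ for it. The variable $a=A/\sigma$ depends only on the first $m-1$ blocks, so $\zeta$ is independent of $(U,\xi,a)$. Also $\E[a\mid U]=0$ and $|a|\le\eta:=2mLr/\sigma$. The condition $\sigma>\Lambda r$ gives $\eta\le1$ and $\sigma\eta^2\le r$.

Apply Lemma \ref{Lem:absorb}, and let $G'$ be the Gaussian walk whose steps have coordinates $(U,\xi',\zeta')$. Then $sG'_{mn}=\sigma(\sqrt{m-1}\,U+\zeta')$, and
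\[
Y^{\oplus m}_{mn}-sG'_{mn}=\sigma(\zeta+a-\zeta')+(M-A)+R_m.
\]
By (\ref{eq:M-A}), this has $L^p$ norm at most $Cm^{1/p}r$. For the whole path, the Cauchy--Schwarz inequality gives
\[
s\tn{G'-\widetilde G}\le s\sqrt{mn}\,\big\||\xi'-\xi|+|\zeta'-\zeta|\big\|_p\le C\sqrt m\,\sigma\eta\le Cr/\lambda.
\]
Combining these bounds with (\ref{eq:naive}), $\lambda m\le1$ and (\ref{eq:normal}), we obtain
\[
\rho_\lambda(Y^{\oplus m_1})\le Cm_1^{1/p}(r+\lambda e)\le Cm_1^{1/p}\rho_\lambda(Y).
\]
Fix $m_1$ so large that this implies (\ref{eq:contract}). This also fixes $\lambda$ and $\Lambda$.

\emph{Case 2: $\sigma\le\Lambda r$.} Now $\tn Y\le e+C\sigma\le C(\lambda^{-1}+\Lambda)\rho_\lambda(Y)$. For any $m$, apply (\ref{eq:sak}) to the endpoints of $m$ independent copies of $Y$. Complete the normal variables so obtained to a walk $s(Y)G'$ of length $mn$ that has them as block increments. Within one block, each of the two paths moves by at most $C\tn Y$ in $L^p$. Taking the maximum over the blocks gives $\tn{Y^{\oplus m}-s(Y)G'}\le Cm^{1/p}\tn Y$. Therefore
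\[
\rho_\lambda(Y^{\oplus m})\le C(\lambda^{-1}+\Lambda)m^{1/p}\rho_\lambda(Y),
\]
and (\ref{eq:contract}) holds for a sufficiently large power of two $m=m_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:stab}]
For $j>J$ put $Y^{(j)}=(Y^{(j-1)})^{\oplus2}$ and $d_j=0$. Let
\[
K=\max_j2^{-j\theta}d_j,\qquad m_*=\max(m_1,m_2),\qquad u_j=2^{-j\theta}\rho_\lambda(Y^{(j)}).
\]
If $m=2^l$, then (\ref{eq:concat}) gives
\[
\W\big(Y^{(j+l)},(Y^{(j)})^{\oplus m}\big)\le\sum_{i=1}^l2^{l-i}d_{j+i}\le mK2^{(j+l)\theta}.
\]
The functional $\rho_\lambda$ is $2$-Lipschitz with respect to $\W$. By Lemma \ref{Lem:contract}, every $j$ therefore has a successor $j'$, with $j<j'\le j+\log_2m_*$, such that
\[
u_{j'}\le\tfrac12u_j+2m_*K.
\]
Since $u_0\le2K$, we have $u_j\le4m_*K$ along the chain of successors of $0$.

Let $j$ be the first member of the chain with $j\ge J$, so that $2^j\le m_*2^J$. The first $2^J$ coordinates of $Y^{(j)}$ have the law of $Y^{(J)}$. Hence
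\[
\inf_{s\ge0}\W(Y^{(J)},sG)\le\lambda^{-1}\rho_\lambda(Y^{(j)})\le C_{p,\theta}2^{J\theta}K,
\]
and (\ref{eq:adjust}) completes the proof.
\end{proof}

The inequality yields a necessary and sufficient condition for Brownian approximation.

\begin{Thm}\label{Thm:criterion}
Let $p>2$ and $\theta>1/p$. Let $S_1,S_2,\ldots$ be any centered random variables in $L^p$, and write $S^{[N]}=(S_1,\ldots,S_N)$ and $\sigma_N=\|S_N\|_2$. The following statements are equivalent:
\begin{enumerate}
\item $\W\big(S^{[N]},\sigma_NN^{-1/2}G\big)=O(N^\theta)$;
\item $\W\big(S^{[2N]},(S^{[N]})^{\oplus2}\big)=O(N^\theta)$.
\end{enumerate}
\end{Thm}

\begin{proof}
Assume 2. Apply Theorem \ref{Thm:stab} to $Y^{(j)}=S^{[2^j]}$ with $N\le2^J<2N$. Restrict the coupling to the first $N$ coordinates and use (\ref{eq:adjust}). This gives 1.

Conversely, $\W(S^{[N]},sG)\le\W(S^{[2N]},sG)$ by restriction. So by (\ref{eq:concat}), the distance in 2 is at most $3\W(S^{[2N]},sG)$ for every $s\ge0$.
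\end{proof}

\begin{Rem}
For the partial sums of a stationary sequence, Statement 2 says that the paths over two adjacent blocks are within $O(N^\theta)$ of being independent. Neither stationarity nor a representation by i.i.d.\ noise is needed for the equivalence.
\end{Rem}

\section{Application: processes with critical memory}\label{Sec:boundary}
\subsection{The setting}\label{Sec:setting}
Let $(\epsilon_i)_{i\in\Z}$ be i.i.d.\ with values in a Polish space, and let
\begin{equation}\label{eq:shift}
X(n)=F(\ldots,\epsilon_{n-1},\epsilon_n,\epsilon_{n+1},\ldots),\qquad\E X(n)=0,\qquad\E|X(n)|^p<\infty,
\end{equation}
where $F$ is a measurable real function. Write
\[
S_N=\sum_{n=1}^NX(n),\qquad\sigma_N=\|S_N\|_2,\qquad s_N=\sigma_N/\sqrt N.
\]
We measure memory by the effect on a sum of the noise outside its own window:
\[
D_p(n)=\big\|S_n-\E[S_n\mid\epsilon_1,\ldots,\epsilon_n]\big\|_p.
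\]

\begin{Def}
The process (\ref{eq:shift}) has \emph{at most critical memory in $L^p$} if $D_p(n)=O(\sqrt n)$.
\end{Def}

For a given noise, these processes form a vector space. We shall compare $D_p$ with the dependence coefficients of \citet{Wu},
\[
\delta_p(i)=\|X(i)-X^*(i)\|_p,
\]
where $X^*$ is computed after replacing $\epsilon_0$ by an independent copy.

\begin{Rem}
For a linear process with coefficients $i^{-\beta}$, $1/2<\beta<3/2$, the quantity $D_2(n)$ has order $n^{3/2-\beta}$. So the definition admits the boundary $\beta=1$ and excludes the long memory range $\beta<1$.
\end{Rem}

\subsection{Statement of the limit theorems}\label{Sec:statement}
The symbol $\Rightarrow$ stands for weak convergence in $D[0,1]$. We begin with a bound that holds for every process of the form (\ref{eq:shift}).

\begin{Thm}[General case]\label{Thm:general}
Let $X$ be as in (\ref{eq:shift}) with $p>2$. Let $\theta>1/p$ and
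\[
\Delta(N)=N^\theta\Big(\|X(1)\|_p+\max_{n\le N}n^{-\theta}D_p(n)\Big).
\]
On an extension of the probability space there is a standard Brownian motion $B$ such that
\begin{equation}\label{eq:general}
E_N:=\max_{n\le N}|S_n-s_NB(n)|\qquad\text{satisfies}\qquad\|E_N\|_p\le C_{p,\theta}\,\Delta(N)\quad\text{for all }N\ge1.
\end{equation}
If $\sigma_N>0$ for large $N$ and $D_p(N)/\sigma_N\to0$, then $S_{[Nt]}/\sigma_N\Rightarrow B(t)$.
\end{Thm}

\begin{Thm}[Critical case]\label{Thm:critical}
Suppose that $X$ has at most critical memory in $L^p$ for some $p>2$. Then $B$ can be chosen so that
\[
\|E_N\|_p=O(\sqrt N),\qquad E_N=o\big(\sqrt N(\ln N)^\alpha\big)\quad\text{a.s. for every }\alpha>1/p.
\]
Moreover:
\begin{enumerate}
\item There is a Lipschitz function $h$ with $s_N=h(\ln N)+O(1)$. In particular $\sigma_N=O(\sqrt N\ln N)$.
\item If $\sigma_N^2/N\to\infty$, then $S_{[Nt]}/\sigma_N\Rightarrow B(t)$.
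\item Suppose that $\liminf s_N(\ln N)^{-\alpha}>0$ for some $\alpha>1/p$, as is the case when $\sigma_N^2\ge cN\ln N$ with $c>0$. Then $S_{[Nt]}/(\sigma_N\sqrt{2\ln\ln N})$ obeys Strassen's law of the iterated logarithm. In particular,
\[
\limsup_{N\to\infty}\frac{\pm S_N}{\sigma_N\sqrt{2\ln\ln N}}=1\quad\text{a.s.}
\]
\end{enumerate}
\end{Thm}

\begin{Thm}[Examples]\label{Thm:examples}
Let $p>2$. Each of the following has at most critical memory in $L^p$.
\begin{enumerate}
\item Any process (\ref{eq:shift}) with $\delta_p(i)=O(1/|i|)$.
\item The process (\ref{eq:chaos}), where $k\ge2$, the $\epsilon_i$ are centered and in $L^p$, $a$ vanishes on the diagonals, and $|a(i_1,\ldots,i_k)|$ is bounded by a finite sum of products $c\,i_1^{\gamma_1}\cdots i_k^{\gamma_k}$ with $-1<\gamma_l<-1/2$ and $\sum_l\gamma_l=-(k+1)/2$.
\item The process $\Psi(\xi(n))$, where $\xi(n)=\sum_{i\ge1}b_i\epsilon_{n-i}$, the $\epsilon_i$ are standard normal, $\sum b_i^2=1$, $b_i=O(i^{-1/2-1/(2k)})$, and $\Psi(\xi(0))\in L^p$ is centered with Hermite rank at least $k\ge1$.
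\item The centered indicator of the event $\{V_n\ne V_i\text{ for all }i<n\}$, where $(V_n)_{n\in\Z}$ is a two-sided simple random walk in $\Z^3$. Here the range $\mathcal R_n=\#\{V_1,\ldots,V_n\}$ satisfies
\[
\big\|\max_{n\le N}|\mathcal R_n-\E\mathcal R_n-S_n|\big\|_p=O(\sqrt N).
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
Items 1 and 2 contain the linear and the nonlinear models of \citep{BT}. Item 2 asks only for an upper bound on the kernel and a moment of some order above two. When $\sigma_N^2$ has order $N\ln N$, Theorem \ref{Thm:critical} gives the rate $(\ln N)^{-1/2}$ for the whole normalized path, together with the law of the iterated logarithm. By item 3, the same holds for general critical functions of Gaussian moving averages.

In item 4 the variance has order $N\ln N$ \citep{JP}, and every $p$ is allowed. So for each $\alpha>0$ there is a coupling with almost sure error $o(\sqrt N(\ln N)^\alpha)$. The exponent in \citep{BK} is $15/32$, for a Brownian motion normalized by the asymptotic variance, whereas we use the exact variance.
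\end{Rem}

\begin{Thm}[Sharpness]\label{Thm:sharp}
There are processes of the form (\ref{eq:shift}) with each of the following sets of properties, where $c$ denotes a positive constant.
\begin{enumerate}
\item $\delta_p(i)=O(1/|i|)$ for all $p$, $\sigma_N^2\sim cN$, and $S_N/\sigma_N$ has a non-Gaussian limit.
\item $D_p(N)=O(\sigma_N)$ for all $p$, $\sigma_N^2\sim cN\ln N$, and $S_N/\sigma_N$ has a non-Gaussian limit.
\item $\delta_p(i)=O(1/|i|)$ for all $p$, and $s_N=h(\ln N)+O(1)$, where $h$ is any prescribed Lipschitz function tending to $+\infty$. For all large $N$, every coupling with a centered Gaussian variable $\Gamma$ has $\E|S_N-\Gamma|\ge c\sqrt N$.
\item $\delta_2(i)=O(1/|i|)$, $D_2(N)=O(\sqrt N)$, $\sigma_N^2\ge cN\ln N$, and $S_N/\sigma_N\to0$ in probability.
\end{enumerate}
\end{Thm}

\begin{Rem}
Items 1 and 4 show that the central limit theorem needs both $\sigma_N^2/N\to\infty$ and $p>2$. Item 2 shows that a variance of order $N\ln N$ is not enough by itself, and that $D_p=o(\sigma)$ cannot be weakened to $D_p=O(\sigma)$. Item 3 shows that the $L^p$ error $\sqrt N$ is optimal. Together with Theorem \ref{Thm:critical}, it also identifies the superdiffusive normalizations of the class: they are exactly $\sqrt N(h(\ln N)+O(1))$ with $h$ Lipschitz and tending to infinity. We do not claim that the almost sure rate is optimal.
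\end{Rem}

\subsection{Proof of Theorems \ref{Thm:general} and \ref{Thm:critical}}\label{Sec:proof main}
\begin{proof}[Proof of Theorem \ref{Thm:general}]
Until (\ref{eq:general}) is proved, $C$ depends only on $p$ and $\theta$. We repeatedly use
\begin{equation}\label{eq:Delta}
D_p(n)\le\Delta(n)\le(n/N)^\theta\Delta(N),\qquad n\le N.
\end{equation}

We first localize the sums. For a dyadic interval $v=(i2^j,(i+1)2^j]$, let
\[
S(v)=\sum_{n\in v}X(n),\qquad T(v)=\E[S(v)\mid\epsilon_n,\ n\in v].
\]
The binary expansion of $n$ partitions $(0,n]$ into dyadic intervals of strictly decreasing lengths. Let $Y_n$ be the sum of $T(v)$ over this partition. There are at most $N/2^j$ dyadic intervals of length $2^j$ in $(0,N]$, so by (\ref{eq:Delta}) and $\theta>1/p$,
\begin{equation}\label{eq:local}
\big\|\max_{n\le N}|S_n-Y_n|\big\|_p\le\sum_{2^j\le N}(N/2^j)^{1/p}D_p(2^j)\le C\Delta(N).
\end{equation}

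The path $Y^{(j)}=(Y_1,\ldots,Y_{2^j})$ is a function of $\epsilon_1,\ldots,\epsilon_{2^j}$. Concatenate $Y^{(j-1)}$ with its independent copy computed from the noise in $(2^{j-1},2^j]$. The result agrees with $Y^{(j)}$ except in the last coordinate. There the difference is $T(v)-T(v')-T(v'')$, where $v',v''$ are the halves of $v=(0,2^j]$. Since $S(v)=S(v')+S(v'')$, we have $d_j\le3\Delta(2^j)$ in Theorem \ref{Thm:stab}, and also $d_0\le\Delta(1)$. Moreover $2^{j/2}|s(Y^{(j)})-s_{2^j}|\le D_p(2^j)$. That theorem therefore gives
\begin{equation}\label{eq:block}
\W(Y^{(j)},s_{2^j}G)\le C\Delta(2^j).
\end{equation}

Next we control the variation of $s_n$. By (\ref{eq:local}) applied to each half, $S^{[2^{j+1}]}$ is within $C\Delta(2^j)$ of $(Y^{(j)})^{\oplus2}$. By (\ref{eq:concat}) and (\ref{eq:block}), it is within $C\Delta(2^j)$ of $s_{2^j}G$. Hence (\ref{eq:adjust}) gives
\begin{equation}\label{eq:omega}
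\omega_j:=\max_{2^j\le n\le2^{j+1}}|s_n-s_{2^j}|\le C2^{-j/2}\Delta(2^j).
\end{equation}

We now construct $B$. For each $j\ge0$, take the copy of $Y^{(j)}$ computed from the noise in $(2^j,2^{j+1}]$. These copies are independent. Couple each with a Gaussian walk as in (\ref{eq:block}), using independent auxiliary randomness, so that the walks are independent too. Use their steps as the increments $B(i)-B(i-1)$ for $2^j<i\le2^{j+1}$. Choose $B(1)$ independently, and interpolate by Brownian bridges.

Set $c_1=s_1$, set $c_i=s_{2^j}$ for $2^j<i\le2^{j+1}$, and let $\Gamma_n=\sum_{i\le n}c_i(B(i)-B(i-1))$. By (\ref{eq:local}), (\ref{eq:block}) and stationarity,
\[
\big\|\max_{n\le N}|S_n-\Gamma_n|\big\|_p\le C\|X(1)\|_p+C\sum_{2^j<N}\Delta(2^j)\le C\Delta(N).
\]
Summation by parts gives
\[
\Gamma_n-s_NB(n)=(c_n-s_N)B(n)-\sum_{i<n}(c_{i+1}-c_i)B(i).
\]
The difference $c_{i+1}-c_i$ vanishes unless $i=2^{j+1}$ for some $j\ge0$, and then its modulus is at most $\omega_j$. Also, $|c_n-s_N|$ is at most the sum of the $\omega_j$ with $2^{j+1}\ge n$ and $2^j<N$. Hence
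\[
\max_{n\le N}|\Gamma_n-s_NB(n)|\le\sum_{2^j<N}\omega_j\max_{t\le2^{j+1}}|B(t)|.
\]
By (\ref{eq:omega}) and (\ref{eq:Delta}), the right side has $L^p$ norm at most $C\Delta(N)$. This proves (\ref{eq:general}).

Finally, suppose that $D_p(N)/\sigma_N\to0$, and take $1/p<\theta<1/2$. It suffices to show that $\Delta(N)=o(\sigma_N)$. Constants may now depend on the process. Replacing the sums over two adjacent windows by their conditional expectations, which are independent, gives
\[
\big|\sigma_{n+l}-(\sigma_n^2+\sigma_l^2)^{1/2}\big|\le2D_p(n)+2D_p(l).
\]
With $l=n$ this shows that $\sigma_{2n}/\sigma_n\to\sqrt2$. With $D_p(n)\le\sigma_n/10+C$ it shows that $\sigma_{n+l}\ge\sigma_n/2-C$. Thus $\sigma_N\to\infty$, and $\max_{n\le N}\sigma_n\le C\sigma_N$ for large $N$.

For large $n$, doubling $n$ multiplies $n^{-\theta}\sigma_n$ by a factor close to $2^{1/2-\theta}>1$. Doubling until $n$ lies in $(N/2,N]$, we find for large $N$ that
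\[
\max_{n\le N}n^{-\theta}\sigma_n\le CN^{-\theta}\sigma_N,
\]
and that both sides tend to infinity. For every $\varepsilon>0$ we have $D_p(n)\le\varepsilon\sigma_n+C_\varepsilon$. Hence $\limsup\Delta(N)/\sigma_N\le C\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:critical}]
Take $\theta=1/2$, so that $\Delta(N)=O(\sqrt N)$. This gives the $L^p$ bound and item 2. By (\ref{eq:omega}) the $\omega_j$ are bounded, so item 1 holds with $h$ the linear interpolation of the points $(j\ln2,s_{2^j})$.

If $\alpha p>1$, Markov's inequality and the Borel--Cantelli lemma give $E_{2^j}=o(2^{j/2}j^\alpha)$ a.s. For $2^{j-1}<N\le2^j$,
\[
E_N\le E_{2^j}+2\omega_{j-1}\max_{t\le N}|B(t)|,
\]
and the last term is $O(\sqrt{N\ln\ln N})$ a.s. This proves the almost sure bound. Under the hypothesis of item 3 it gives $E_N/\sigma_N\to0$ a.s., so Strassen's law transfers from $B$ to $S$.
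\end{proof}

\subsection{Proof of Theorem \ref{Thm:examples}}
\begin{proof}
By the inequalities of Burkholder and Minkowski, martingale differences $M_i$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_iM_i\Big\|_p^2\le C\sum_i\|M_i\|_p^2,\qquad p\ge2.
\end{equation}

\emph{Item 1.} Starting from $\epsilon_1,\ldots,\epsilon_n$, reveal the other $\epsilon_i$ one at a time. The martingale difference of $S_n$ associated with $\epsilon_i$ has norm at most $\sum_{l=1}^n\delta_p(l-i)$. If $i$ is at distance $u$ from $[1,n]$, this is at most $C\ln(1+n/u)$. Hence
\[
D_p(n)^2\le C\sum_{u\ge1}\ln^2(1+n/u)\le Cn\int_0^\infty\ln^2(1+1/x)\,dx=O(n).
\]
This argument is also valid for $p=2$.

\emph{Item 2.} The sum $S_n$ is an off-diagonal form with kernel $f_n(\mathbf i)=\sum_{l=1}^na(l-i_1,\ldots,l-i_k)$, where $a=0$ unless all its arguments are positive. Conditioning on $\epsilon_1,\ldots,\epsilon_n$ removes exactly the terms in which some index is at most $0$. Ordering the indices and applying (\ref{eq:burk}) $k$ times gives
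\[
D_p(n)^2\le C\sum_{\min\mathbf i\le0}f_n(\mathbf i)^2.
\]
It is enough to bound this sum when $a$ is a single product of powers, diagonals included, and the restriction is $i_1\le0$. For $l,l'\ge1$ and $-1<\gamma<-1/2$,
\[
\sum_{i\le0}(l-i)^\gamma(l'-i)^\gamma\le C(ll')^{\gamma+1/2},\qquad
\sum_{i<\min(l,l')}(l-i)^\gamma(l'-i)^\gamma\le C(1+|l-l'|)^{2\gamma+1}.
\]
The first bound follows from the Cauchy--Schwarz inequality and the second from comparison with an integral. Put $\beta=2+2\gamma_1\in(0,1)$, so that $\sum_{j\ge2}(2\gamma_j+1)=-\beta$. The sum in question is then at most
\[
C\sum_{l,l'\le n}(ll')^{(\beta-1)/2}(1+|l-l'|)^{-\beta}\le C\sum_{l\le n}l^{\beta-1}\sum_{l'\le n}(1+|l-l'|)^{-\beta}\le Cn.
\]

\emph{Item 3.} Write $\Psi=cH_k+\widetilde\Psi$, where $\widetilde\Psi(\xi(0))\in L^p$ has Hermite rank at least $k+1$. We use the moment bound by which \citet{NN} prove tightness: if a stationary standard Gaussian sequence has correlations $r$ with $\sum|r(n)|^d<\infty$, then the partial sums of a centered $L^p$ function of Hermite rank $d$, $p>2$, are $O(\sqrt n)$ in $L^p$. Here $r(n)=O(n^{-1/k}\ln n)$, so $\sum|r(n)|^{k+1}<\infty$. Thus $\widetilde\Psi$ contributes $O(\sqrt n)$ to $D_p(n)$.

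If $k=1$, the term $cH_k$ is covered by item 1. If $k\ge2$, then $H_k(\xi(l))$ is the multiple Wiener--It\^o integral with kernel $\prod_jb_{l-i_j}$, and conditioning restricts kernels to $[1,n]^k$. The $L^p$ and $L^2$ norms are equivalent on a fixed chaos, so the computation of item 2 applies with $\gamma_j=-1/2-1/(2k)$.

\emph{Item 4.} Let $V_0=0$ and $\epsilon_n=V_n-V_{n-1}$. Let $J_n$ be the number of points of $\{V_1,\ldots,V_n\}$ that are also visited at a time $i\le0$. Then
\[
S_n=\mathcal R_n-\E\mathcal R_n-(J_n-\E J_n).
\]
Since $\mathcal R_n$ is a function of $\epsilon_1,\ldots,\epsilon_n$ and $J_n$ is nondecreasing, both assertions follow if $\E J_n^k\le C_kn^{k/2}$ for every integer $k\ge1$.

Let $g_n(y)=\sum_{i=0}^n\Prob(V_i=y)$. The Gaussian upper bound for the transition probabilities gives
\[
g_n(y)\le\frac{Ce^{-c|y|^2/n}}{1+|y|},\qquad g_\infty(y)\le\frac{C}{1+|y|}.
\]
The past and the future of the walk are independent. Summing over the orders in which they visit $x_1,\ldots,x_k$, the Markov property gives
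\[
\E J_n^k\le\sum_{\pi,\pi'}\ \sum_{x_1,\ldots,x_k\in\Z^3}\ \prod_{l=1}^kg_n(y_l)\,g_\infty(y_l').
\]
Here $\pi,\pi'$ are permutations, $y_l=x_{\pi(l)}-x_{\pi(l-1)}$ with $x_{\pi(0)}=0$, and $y_l'$ is defined in the same way from $\pi'$. Each $|y_l'|$ is at most $\sum_j|y_j|$, so the Gaussian factors can be shared. The product is then at most $C_k\prod_lw(y_l)w(y_l')$, where $w(y)=e^{-c_k|y|^2/n}/(1+|y|)$ for some $c_k>0$. By the Cauchy--Schwarz inequality,
\[
\E J_n^k\le C_k\Big(\sum_{y\in\Z^3}w(y)^2\Big)^k\le C_kn^{k/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Thm:sharp}}\label{Sec:proof sharp}
\begin{proof}
In items 1--3 the noise is standard normal.

\emph{Item 1.} Let $\phi(x,y)=xy(x+y)^{-5/2}$ for $x,y>0$, and $\phi=0$ elsewhere. This function is homogeneous of degree $-1/2$, and its Lipschitz constant near a point $z\ne0$ is $O(|z|^{-3/2})$. Take (\ref{eq:chaos}) with $k=2$ and
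\[
a(i,j)=\big(\phi(i,j)-\phi(i-1,j-1)\big)1_{\{i\ne j\}}.
\]
Then $|a(i,j)|\le C(i+j)^{-3/2}$, so $\delta_p(i)\le C(\sum_ja(i,j)^2)^{1/2}=O(1/i)$. The partial sums telescope:
\[
S_N=N^{-1/2}\sum_{i\ne j}f(i/N,j/N)\,\epsilon_i\epsilon_j,\qquad f(x,y)=\phi(1-x,1-y)-\phi(-x,-y).
\]
To find the law of $S_N$, write $\epsilon_i=\sqrt N\,(W(i/N)-W((i-1)/N))$ for a two-sided Brownian motion $W$. Then $S_N/\sqrt N=I_2(f_N)$, a double Wiener--It\^o integral of a step function $f_N$, and $f_N\to f$ a.e.

Uniformly in $N$, $|f_N(z)|$ is bounded by $C|z|^{-3/2}$ for $|z|\ge10$, and by $C|z|^{-1/2}+C|z-(1,1)|^{-1/2}$ otherwise. Hence $f_N\to f$ in $L^2(\R^2)$. Since $f>0$ on $(0,1)^2$, the limit $I_2(f)$ is a nonzero element of the second chaos, and is therefore not Gaussian.

\emph{Item 2.} Repeat this construction with $\phi(x,y)\ln^{1/2}(e+x+y)$ in place of $\phi$ on the positive quadrant. The ratio $\ln^{1/2}(e+Nt)/\ln^{1/2}N$ tends to $1$ for $t>0$ and is at most $C(1+t)^{1/4}$. After normalization by $\sqrt{N\ln N}$, the bounds above hold with $|z|^{-5/4}$ in place of $|z|^{-3/2}$. They remain square integrable, so $S_N/\sqrt{N\ln N}$ converges to $I_2(f)$ in law and in variance. By hypercontractivity, $D_p(N)\le2\|S_N\|_p\le C\sigma_N$.

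\emph{Item 3.} We may assume $h(0)=0$. Add to the process of item 1 the linear process with coefficients $b_i=h(\ln(i+1))-h(\ln i)=O(1/i)$, $i\ge1$. Put $\ell=h(\ln N)$. In the partial sum of the linear process, the coefficient of $\epsilon_i$ is
\[
\ell+O\Big(\ln\frac N{N-i+1}\Big)\quad\text{if }1\le i\le N,\qquad O\Big(\ln\Big(1+\frac N{1-i}\Big)\Big)\quad\text{if }i\le0.
\]
The squares of the error terms add up to $O(N)$. In the representation of item 1, therefore,
\[
S_N/\sqrt N=\ell\,W(1)+L_N+I_2(f_N),
\]
where $L_N$ is linear in $W$ and bounded in $L^2$. This gives $s_N=\ell+O(1)$. By symmetry, $\E\sin W(1)=\E[L_N\cos W(1)]=0$. Taylor's formula yields
\[
\ell\,\E\sin\frac{S_N}{\ell\sqrt N}=\E[I_2(f_N)\cos W(1)]+O(1/\ell)\longrightarrow-e^{-1/2}\int_{(0,1)^2}f\ne0.
\]
The function $x\mapsto\ell\sin(x/\ell)$ is $1$-Lipschitz and has mean zero under every centered Gaussian law. The lower bound follows.

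\emph{Item 4.} Let $\epsilon_i=(\epsilon_{i,j})_{j\ge1}$ have independent symmetric coordinates, with $|\epsilon_{i,j}|=q_j^{-1/2}$ with probability $q_j=2^{-2^j}$ and $\epsilon_{i,j}=0$ otherwise. Set
\[
X(n)=\sum_{j\ge1}2^{-j}\sum_{l=1}^{2^j}\epsilon_{n-l,j}.
\]
For $i\ge1$ we have $\delta_2(i)^2=2\sum_{2^j\ge i}4^{-j}=O(i^{-2})$. Hence $D_2(N)=O(\sqrt N)$, by the proof of item 1 of Theorem \ref{Thm:examples}.

The $j$th component contributes at most $N$ to $\sigma_N^2$, and at least $N/2$ if $2^j\le N/2$. So $\sigma_N^2\ge cN\ln N$. The components with $2^j>2\log_2N$ contribute nothing to $S_N$, except on an event of probability at most
\[
\sum_{2^j>2\log_2N}(N+2^j)q_j\longrightarrow0.
\]
The other components have total variance $O(N\ln\ln N)=o(\sigma_N^2)$. Thus $S_N/\sigma_N\to0$ in probability.
\end{proof}

\begin{thebibliography}{21}

\bibitem[Azmoodeh et~al.(2016)]{APP}
E.~Azmoodeh, G.~Peccati, and G.~Poly.
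\newblock The law of iterated logarithm for subordinated Gaussian sequences: uniform Wasserstein bounds.
\newblock \emph{ALEA}, 13:659--686, 2016.

\bibitem[Bai and Taqqu(2016)]{BT}
S.~Bai and M.S. Taqqu.
\newblock The universality of homogeneous polynomial forms and critical limits.
\newblock \emph{Journal of Theoretical Probability}, 29, 2016.

\bibitem[Bass and Kumagai(2002)]{BK}
R.F. Bass and T.~Kumagai.
\newblock Laws of the iterated logarithm for the range of random walks in two and three dimensions.
\newblock \emph{The Annals of Probability}, 30:1369--1396, 2002.

\bibitem[Berkes et~al.(2014)]{BLW}
I.~Berkes, W.~Liu, and W.B. Wu.
\newblock Koml\'os--Major--Tusn\'ady approximation under dependence.
\newblock \emph{The Annals of Probability}, 42:794--817, 2014.

\bibitem[Breton and Nourdin(2008)]{BN}
J.C. Breton and I.~Nourdin.
\newblock Error bounds on the non-normal approximation of Hermite power variations of fractional Brownian motion.
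\newblock \emph{Electronic Communications in Probability}, 13:482--493, 2008.

\bibitem[Breuer and Major(1983)]{BM}
P.~Breuer and P.~Major.
\newblock Central limit theorems for non-linear functionals of Gaussian fields.
\newblock \emph{Journal of Multivariate Analysis}, 13:425--441, 1983.

\bibitem[Chatterjee(2012)]{Cha}
S.~Chatterjee.
\newblock A new approach to strong embeddings.
\newblock \emph{Probability Theory and Related Fields}, 152:231--264, 2012.

\bibitem[Considera and Mailybaev(2026)]{CM}
A.L.P. Considera and A.A. Mailybaev.
\newblock Renormalization group on Wiener space: spectral theory and universality.
\newblock arXiv:2609.06183, 2026.

\bibitem[F\"ollmer(1985)]{Fol}
H.~F\"ollmer.
\newblock An entropy approach to the time reversal of diffusion processes.
\newblock In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, pages 156--163. Springer, 1985.

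\bibitem[Jain and Pruitt(1971)]{JP}
N.C. Jain and W.E. Pruitt.
\newblock The range of transient random walk.
\newblock \emph{Journal d'Analyse Math\'ematique}, 24:369--393, 1971.

\bibitem[Karmakar and Wu(2020)]{KW}
S.~Karmakar and W.B. Wu.
\newblock Optimal Gaussian approximation for multiple time series.
\newblock \emph{Statistica Sinica}, 30:1399--1417, 2020.

\bibitem[Koralov and Sinai(2007)]{KS}
L.B. Koralov and Ya.G. Sinai.
\newblock \emph{Theory of Probability and Random Processes}.
\newblock Springer, second edition, 2007.

\bibitem[Le~Gall(1986)]{LG}
J.-F. Le~Gall.
\newblock Propri\'et\'es d'intersection des marches al\'eatoires, I and II.
\newblock \emph{Communications in Mathematical Physics}, 104:471--507 and 509--528, 1986.

\bibitem[Moldavskaya(2026)]{Mol}
E.~Moldavskaya.
\newblock Law of the iterated logarithm for weighted sums of functionals of long-memory Gaussian sequences.
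\newblock arXiv:2606.21006, 2026.

\bibitem[Neininger and R\"uschendorf(2004)]{NR}
R.~Neininger and L.~R\"uschendorf.
\newblock On the contraction method with degenerate limit equation.
\newblock \emph{The Annals of Probability}, 32:2838--2856, 2004.

\bibitem[Nelson(1973)]{Nel}
E.~Nelson.
\newblock The free Markoff field.
\newblock \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Nourdin and Nualart(2020)]{NN}
I.~Nourdin and D.~Nualart.
\newblock The functional Breuer--Major theorem.
\newblock \emph{Probability Theory and Related Fields}, 176:203--218, 2020.

\bibitem[Sakhanenko(1985)]{Sak}
A.I. Sakhanenko.
\newblock Estimates in an invariance principle (in Russian).
\newblock \emph{Trudy Instituta Matematiki (Novosibirsk)}, 5:27--44, 1985.

\bibitem[Wu(2005)]{Wu}
W.B. Wu.
\newblock Nonlinear system theory: another look at dependence.
\newblock \emph{Proceedings of the National Academy of Sciences USA}, 102:14150--14154, 2005.

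\bibitem[Wu and Woodroofe(2004)]{WW}
W.B. Wu and M.~Woodroofe.
\newblock Martingale approximations for sums of stationary processes.
\newblock \emph{The Annals of Probability}, 32:1674--1690, 2004.

\bibitem[Preprint(2026)]{KMT26}
Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes.
\newblock Preprint, arXiv:2612.25775, 2026.

\end{thebibliography}
\end{document}
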